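# Gluing Ego-Nets: Worst-Case Guarantees for Ego-Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ego-splitting finds overlapping communities by partitioning the ego-net of every node and combining the results. We give combining rules that have guarantees on every graph. We represent communities as a partition of the edges, so a node may belong to any number of them, and we charge each node the correlation clustering cost of the partition it sees on its ego-net. We prove that arbitrary ego-net partitions can be glued into one such clustering whose expected total cost is at most 5 times theirs. Thus any $\alpha$-approximation for non-overlapping correlation clustering gives a $5\alpha$-approximation for this overlapping objective. A second rule protects all nodes at once: a node whose ego-net can be clustered with relative error $\varepsilon$ has expected relative error $O(\sqrt\varepsilon)$, whatever the rest of the graph looks like. The square root is necessary.

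If a missing edge inside a cluster costs only $\gamma\le1$, the best polynomial-time approximation ratio is $\Theta(1/\gamma)$, assuming the Unique Games Conjecture. For $\gamma=1$ we also maintain an expected constant-factor approximation under oblivious edge updates, in $\tilde O(\sqrt m)$ amortized time per operation. The exponent is optimal under the OMv conjecture.

## KEYWORDS

Overlapping clustering; ego-nets; correlation clustering; approximation algorithms.

## 1 INTRODUCTION

The communities of a social network are often easy to see near a single node and hard to see in the network as a whole. The *ego-splitting* framework of Epasto, Lattanzi and Paes Leme [15] exploits this. It partitions the *ego-net* of each node, which is the graph induced on its neighbors. It then replaces the node by one *persona* per block and partitions the resulting graph.

The guarantee in [15] concerns a random model in which different clusters almost never touch inside an ego-net. This leaves open the question behind the framework: *if the ego-nets of a graph can be clustered well, must the graph have a good overlapping clustering?*

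There are two obstacles. First, local partitions can contradict each other. In a triangle $uvw$, node $u$ may group $v$ with $w$ while $v$ separates $u$ from $w$. Second, partitions that agree on every triangle can still conflict globally. A long chain of local decisions may lead from one persona of a node to another, and so merge communities that the node had separated.

We study the question for *link clusterings*, in which each edge belongs to one community [1, 16]. A link clustering partitions every ego-net, and we evaluate these partitions by the usual number of disagreements [5]. To our knowledge, this objective is new. It places no restriction on the number of communities, their sizes, or the number that contain a given node.

**Our Contribution.** We answer the question affirmatively for this objective and establish the limits of the answer.

- *Total cost.* Any ego-net partitions can be glued with an expected loss of a factor 5 (Theorem 5.1). This gives a randomized 7.43-approximation. It also gives a 15-approximation in $O(1)$ MapReduce rounds when each ego-net fits on a machine. General-purpose algorithms give $O(\log n)$.
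- *Every node.* A second rule turns a local relative error $\varepsilon$ into an expected relative error $O(\sqrt\varepsilon)$, at all nodes simultaneously (Theorem 5.2). This is optimal up to a constant (Theorem 6.1).
- *Sparse clusters.* If missing edges cost $\gamma\le 1$, the worst-case loss from gluing is $\Theta(1/\gamma)$. Under the Unique Games Conjecture, no polynomial-time method has a ratio of smaller order (Theorem 6.2). The non-overlapping problem admits the ratio $O(1+\log(1/\gamma))$ [20].
- *Dynamic graphs.* Epasto et al. ask for an incremental version of their method. For $\gamma=1$ and oblivious updates, we give a fully dynamic constant-factor approximation whose time exponent is optimal under the OMv conjecture (Theorem 7.1).

## 2 RELATED WORK

Correlation clustering on complete graphs is NP-hard [5]. The Pivot algorithm has expected ratio 3 and runs in linear time [2], and the cluster LP gives $1.485+\epsilon$ [11]. With a penalty $\gamma$ for missing edges, the objective is the Potts model [24] used on ego-nets in the experiments of [15]. It has a 3-approximation for $\gamma>1$ [26] and a $(3+2\ln(1/\gamma))$-approximation for $\gamma\le1$ [20]. Our problem is correlation clustering on the line graph, which is an incomplete instance. For general incomplete instances the known ratio is $O(\log n)$ [13].

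Bonchi et al. [9] introduced an overlapping form of correlation clustering with a bound on the number of clusters per node. Deciding whether its optimum is zero is NP-complete [23], so no multiplicative guarantee can respect that bound unless P = NP. Bentert et al. [8] give a 7-approximation for a vertex-splitting variant. In that variant, two non-adjacent nodes may share a cluster for free once either has a second cluster.

Arora et al. [3] and Balcan et al. [4] recover overlapping communities under gap assumptions. Gupta et al. [17] decompose triangle-dense graphs into dense clusters, and their comparison of destroyed triangles with wedges anticipates our charging arguments. Basu and Seshadhri [6] use triangles to find many overlapping dense subgraphs.

Our rules use min-wise hashing [10]. Comparing neighborhoods by their relative symmetric difference is standard in correlation clustering [12]. The algorithm in Section 7 is an edge analogue of Pivot truncated after one round [7], and its data structure uses the heavy/light method for triangles [21]. Our hardness proof adapts the reduction from unique games to multicut through the label-extended graph [25].

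## 3 LINK CLUSTERING PROBLEM

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. Write $N_u$ for the neighbors of $u$ and $N[u]=N_u\cup\{u\}$. The ego-net of $u$ is $G[N_u]$, and $t_u$ is its number of edges.

A *link clustering* $\mathcal C$ is a partition of $E$ into *communities*. It induces a partition $\mathcal C_u$ of $N_u$, in which $v$ and $w$ share a block when $uv$ and $uw$ share a community.

### 3.1 Evaluating a clustering

For a partition $P$ of an ego-net, let $\mathrm{cut}(P)$ count the edges between blocks. Let $\mathrm{miss}(P)$ count the non-adjacent pairs inside blocks. We call pairs of either kind *wrong*. For $\gamma>0$ define

$$\mathrm{cost}_\gamma(P)=\mathrm{cut}(P)+\gamma\,\mathrm{miss}(P),\qquad \mathrm{cost}_\gamma(\mathcal C)=\sum_u\mathrm{cost}_\gamma(\mathcal C_u).$$

We omit the subscript when $\gamma=1$.

A *wedge* at $u$ is a pair of edges $\{uv,uw\}$. It is *closed* if $vw\in E$ and *open* otherwise. A link clustering therefore pays 1 for each closed wedge it separates and $\gamma$ for each open wedge it keeps together.

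Let $\mathrm{OPT}_\gamma$ be the least cost of a link clustering. Let $\mathrm{opt}_\gamma(u)$ be the least cost of a partition of the ego-net of $u$, and put

$$\mathrm{LOC}_\gamma=\sum_u\mathrm{opt}_\gamma(u)\le\mathrm{OPT}_\gamma .$$

For $t_u>0$, the *relative error* of $u$ is $\varepsilon_u=\mathrm{opt}(u)/t_u\in[0,1]$.

## 4 GLUING FRAMEWORK

### 4.1 Notation

For an edge $e=uv$ let $S(e)=N[u]\cap N[v]$. The Jaccard distance $J(A,B)=|A\triangle B|/|A\cup B|$ is a metric on nonempty finite sets, and

$$\frac{|A\setminus B|}{|A|}\le J(A,B)\le\frac{|A\triangle B|}{|A|}.\tag{1}$$

In a uniformly random order, the first elements of $A$ and $B$ differ with probability $J(A,B)$.

### 4.2 The Framework

The first two steps are those of [15].

- *Step 1:* Compute a partition $P_u$ of each ego-net, by any algorithm.
- *Step 2:* Create a persona $(u,B)$ for each block $B\in P_u$. In the *persona graph* $G'$, each edge $uv$ of $G$ joins the persona of $u$ whose block contains $v$ to the persona of $v$ whose block contains $u$.
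- *Step 3:* Order the personas uniformly at random, and label edges by Rule A or Rule B below.
- *Step 4:* Edges with the same label form a community. Each unlabeled edge forms its own community.

**Rule A.** Label the edge $xy$ of $G'$ by the first persona in $N'[x]\cap N'[y]$, where $N'[\cdot]$ denotes a closed neighborhood in $G'$.

For the second rule, let $d_u(v)$ be the number of wrong pairs of $P_u$ that contain $v$. For a persona $x=(u,B)$ put

$$K_x=B\cup\{u\},\qquad k_x=|K_x|,\qquad D_x=\sum_{v\in B}d_u(v).$$

Call $x$ *clean* if $D_x\le k_x^2$.

**Rule B.** Let $\tau=1/100$ and draw $\theta$ uniformly from $[0,\tau]$.

1. A clean persona $x$ of $u$ *claims* each edge $e$ at $u$ with $J(S(e),K_x)\le\theta$.
2. Two personas are *linked* if they claim the same edge. Let $\Lambda_x$ consist of $x$ and the personas linked to it. The label of $x$ is the first persona in $\Lambda_x$.
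3. A claimed edge $e$ takes the label of the claimant $x$ that minimizes
$$\mathrm{err}(x,e)=J(S(e),K_x)+D_x/k_x^2,$$
with ties broken in a fixed way. Unclaimed edges remain unlabeled.

**Gluing at scale.** All ego-nets can be built in two MapReduce rounds with $O(m^{3/2})$ work [14]. Assume, as in [15], that each fits on one machine.

For Rule A, collect the three local decisions about each triangle, and then take a minimum for each edge. For Rule B, each node computes its claims from its own ego-net by counting neighbors in each block. The remaining steps send $O(1)$ messages along each edge. With Pivot in Step 1, both rules therefore take $O(1)$ rounds and $\tilde O(m^{3/2})$ work.

## 5 PROVABLE APPROXIMATION GUARANTEES

The following two theorems hold for every graph and every choice of the partitions $P_u$.

**Theorem 5.1.** *For every $\gamma>0$, the output $\mathcal C$ of Rule A satisfies*

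$$\mathbb E\,\mathrm{cost}_\gamma(\mathcal C)\le\sum_u\big(5\,\mathrm{cut}(P_u)+(2+\gamma)\,\mathrm{miss}(P_u)\big).$$

*In particular, $\mathrm{LOC}_\gamma\le\mathrm{OPT}_\gamma\le\max\{5,1+2/\gamma\}\,\mathrm{LOC}_\gamma$.*

**Theorem 5.2.** *There is an absolute constant $C$ such that, for $\gamma=1$ and every node $u$, the output $\mathcal C$ of Rule B satisfies*

$$\mathbb E\,\mathrm{cost}(\mathcal C_u)\le C\Big(\mathrm{cost}(P_u)+\sqrt{\mathrm{cost}(P_u)\,t_u}\Big).$$

**Corollary 5.3.** *The following guarantees hold in expectation.*

1. *For $\gamma\ge1/2$, an $\alpha$-approximation in Step 1 makes Rule A a $5\alpha$-approximation. For $\gamma=1$ this gives ratio 15 with Pivot and 7.43 with [11].*
2. *For $\gamma\le1$, Pivot with Rule A is a $15/\gamma$-approximation.*
3. *Pivot with Rule B gives every node with $t_u>0$ cost $O(\sqrt{\varepsilon_u})\,t_u$.*

*Proof.* The first claim uses $\mathrm{LOC}_\gamma\le\mathrm{OPT}_\gamma$. The second uses $\mathrm{cost}_\gamma\le\mathrm{cost}\le\mathrm{cost}_\gamma/\gamma$. The third uses concavity of the square root. □

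**Example 5.4.** Let the nodes be the pairs from $\{1,\dots,s\}$, adjacent when they intersect. Each ego-net consists of two cliques of size $s-2$ joined by a perfect matching. The $s$ natural communities cost $s-2$ per node. Ego-splitting by connected components splits no node and returns a single community, at cost $(s-2)(s-3)$ per node. Pivot with Rule A has expected average cost at most $15(s-2)$ per node.

### 5.1 Proof of Theorem 5.1

We first show that Rule A never merges two personas of the same node.

**Lemma 5.5.** *Under Rule A, $\mathcal C_u$ refines $P_u$ for every $u$.*

*Proof.* Both ends of an edge labeled $z$ lie in $N'[z]$. Since $G$ is simple, $N'[z]$ contains at most one persona of each node. □

We can now bound the cost inside each block separately.

**Lemma 5.6.** *Let $L$ be a graph, let $\ast$ be an extra element, and put $S_b=N_L[b]\cup\{\ast\}$. Label each node $b$ by the first element of $S_b$ in a random order. The expected number of pairs of nodes with different labels is at most twice the number of non-adjacent pairs.*

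*Proof.* For a non-adjacent pair $\{b,c\}$, put

$$\xi=\frac{|S_b\cap S_c|}{|S_b|},\qquad \eta=\frac{|S_b\cap S_c|}{|S_c|}.$$

The pair receives equal labels with probability

$$\frac{\xi\eta}{\xi+\eta-\xi\eta}\ge\xi\eta\ge\xi+\eta-1 .$$

It is therefore separated with probability at most $2-\xi-\eta$.

An edge $cd$ is separated only if the first element $b$ of $S_c\cup S_d$ lies in just one of the two sets, say in $S_d\setminus S_c$. Then $b$ and $c$ are non-adjacent, and $d$ is a common neighbor. For a given $b$ this event has probability at most $1/|S_c|$. Charge that probability to the pair $\{b,c\}$.

Summing over common neighbors and over the two roles of $b$ and $c$, the pair is charged at most $\xi+\eta$. Together with its own separation probability, this is at most 2. □

*Proof of Theorem 5.1.* Call a triangle of $G$ *broken* if the partition at one of its corners separates the other two nodes. For a persona $x=(u,B)$, let $L$ be its ego-net in $G'$, whose nodes we identify with $B$. Two nodes $v,w\in B$ are adjacent in $L$ exactly when $uvw$ is an unbroken triangle. Rule A labels the edges at $x$ as in Lemma 5.6, with $\ast=x$.

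Let $W$ be the total number of non-adjacent pairs in all these graphs $L$. Such a pair is either counted in some $\mathrm{miss}(P_u)$, or comes from a non-separating corner of a broken triangle. A broken triangle has at least one separating corner and at most two other corners. Hence

$$W\le\sum_u\big(\mathrm{miss}(P_u)+2\,\mathrm{cut}(P_u)\big).\tag{2}$$

By Lemma 5.5, $\mathrm{miss}(\mathcal C_u)\le\mathrm{miss}(P_u)$. By Lemma 5.6, the expected total cut is at most $\sum_u\mathrm{cut}(P_u)+2W$. Substituting (2) proves the theorem. □

**Remark on partitioning personas.** The framework of [15] partitions the nodes of $G'$, whereas Rule A partitions its edges. A node partition also gives a constant factor. Label each persona $x$ by the first element of $N'[x]$. Make the edges inside each label class a community, and leave the other edges as singletons. Lemma 5.5 still holds.

A triangle of $G'$ is split only if the first element $p$ of the union of its three closed neighborhoods is adjacent to exactly one or two corners and is not itself a corner. There are then two ordered pairs $(x,y)$ of corners with $p$ adjacent to $x$ but not to $y$. Charge half the probability, at most $1/(2|N'[x]|)$, to each ordered open wedge $(p,x,y)$. Each ordered wedge receives at most $1/2$ in total, so at most $W$ triangles are split in expectation.

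Each split or broken triangle costs at most 3. By (2), the expected cost is at most $\sum_u(9\,\mathrm{cut}(P_u)+(3+\gamma)\,\mathrm{miss}(P_u))$.

### 5.2 Proof of Theorem 5.2

Under Rule A, a node can pay for the bad partitions of its neighbors. Rule B prevents this by making the less accurate claimant give up a disputed edge. All implicit constants in this subsection are absolute.

For $x=(u,B)$ and $v\in B$ we have $|S(uv)\triangle K_x|=d_u(v)$. Thus

$$J(S(uv),K_x)\le d_u(v)/k_x.\tag{3}$$

The values $D_x$ over the personas of $u$ sum to $2\,\mathrm{cost}(P_u)$.

The sets $K_x,K_{x'}$ of two personas of $u$ share only $u$, so their distance is at least $2/3$. Consequently, for each edge at $u$, at most one persona of $u$ can claim it, and this persona does not depend on $\theta$. Personas that can be linked satisfy $J(K_x,K_y)\le2\tau$, and so $k_y\le k_x/0.98$.

**Lemma 5.7.** *A clean persona $x=(u,B)$ claims at most $2D_x/k_x$ edges $uv$ with $v\notin B$. Hence it claims fewer than $3k_x$ edges, and $|\Lambda_x|\le3k_x$.*

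*Proof.* For such an edge, $v\in S(uv)\setminus K_x$. The two sets have distance at most $1/100$, so their union has at least 100 elements and $k_x\ge99$. By (1), $v$ is adjacent to at least $0.99k_x-1\ge k_x/2$ members of $B$. Each of these pairs is wrong and is counted in $D_x$. The remaining claims follow from $D_x\le k_x^2$. □

We next bound the cost of merging.

**Lemma 5.8.** *For every outcome of Rule B, $\mathrm{miss}(\mathcal C_u)\le43\,\mathrm{cost}(P_u)$.*

*Proof.* Let $X$ be the set of nodes $v$ such that $uv$ has label $z$. Each such edge is claimed by a member of $\Lambda_z$, so $J(S(uv),K_z)\le3\tau$.

For at most $3k_z$ nodes $v$, that member is a persona of $v$. The set $\Lambda_z$ contains at most one persona of $u$, which claims at most $4k_z$ edges. Therefore $|X|\le7k_z$.

Let $v,w\in X$ be non-adjacent. By (1), they have at least $0.94k_z-1\ge k_z/3$ common neighbors in the ego-net of $u$. If they lie in different blocks of $P_u$, each common neighbor forms a wrong pair with one of them. In that case $d_u(v)+d_u(w)\ge k_z/3$. The number of such pairs is therefore at most

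$$\frac{3|X|}{k_z}\sum_{v\in X}d_u(v)\le21\sum_{v\in X}d_u(v).$$

Summing over labels gives $42\,\mathrm{cost}(P_u)$. Pairs within one block of $P_u$ add at most $\mathrm{miss}(P_u)$. □

The key step is that linked personas have nearly the same links.

**Lemma 5.9.** *Let $x$ and $y$ be clean personas of $u$ and $v$ that can both claim $uv$. If $\mathrm{err}(x,uv)\le\delta$ and $\mathrm{err}(y,uv)\le\delta$, then*

$$\mathbb E_\theta\big[\,|\Lambda_x\triangle\Lambda_y|\cdot\mathbf 1\{x,y\text{ are linked}\}\big]=O(\delta k_x).$$

*Proof.* We have $J(K_x,K_y)\le2\delta$, $D_x\le\delta k_x^2$ and $D_y\le\delta k_y^2$. Since $k_x$ and $k_y$ are comparable, by symmetry it suffices to count $\Lambda_x\setminus\Lambda_y$.

When $x$ and $y$ are linked, each $z\in\Lambda_x\setminus\Lambda_y$ is a persona of a distinct node $w\notin\{u,v\}$, and both $x$ and $z$ claim $uw$. By Lemma 5.7, at most $2\delta k_x$ of these nodes lie outside $K_x$. By (1), at most $2\delta k_x$ lie in $K_x\setminus K_y$.

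For $w\in K_x\cap K_y$, the edge $vw$ exists, and either $y$ or $z$ fails to claim it. By (3), $y$ fails with probability at most $d_v(w)/(\tau k_y)$. The persona $z$ is determined by $uw$, independently of $\theta$. It claims $uw$ but not $vw$ only if

$$J(S(uw),K_z)\le\theta<J(S(vw),K_z).$$

By the triangle inequality and (3), this has probability at most

$$\frac{J(S(uw),S(vw))}{\tau}\le\frac1\tau\Big(\frac{d_u(w)}{k_x}+2\delta+\frac{d_v(w)}{k_y}\Big).$$

Summing both probabilities over $w$ gives $O(\delta k_x)$. □

*Proof of Theorem 5.2.* Fix a persona $x=(u,B)$. We bound the number of pairs inside $B$ that $\mathcal C_u$ separates. If $x$ is not clean, this number is at most $k_x^2<D_x$.

Suppose $x$ is clean. Call $v\in B$ *lost* if $uv$ does not receive the label of $x$. Each separated pair contains a lost node, and each lost node lies in at most $k_x$ pairs. A node is lost in one of two ways.

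First, $x$ may fail to claim $uv$. By (3), the expected number of such nodes is at most $D_x/(\tau k_x)$.

Second, $x$ may give up $uv$ to a linked persona $y$ with a different label. Giving up the edge requires $\mathrm{err}(y,uv)\le\mathrm{err}(x,uv)$. Let $Z$ be the sum of $|\Lambda_x\triangle\Lambda_y|$ over all edges $uv$, $v\in B$, that $x$ claims and gives up. The value of $Z$ depends only on $\theta$. By Lemma 5.9 and (3),

$$\mathbb E Z\le O(k_x)\sum_{v\in B}\mathrm{err}(x,uv)=O(D_x).$$

Condition on $\theta$ and let $\ell=|\Lambda_x|$. At most $\ell$ edges are given up. For each of them, the two labels differ with probability at most $|\Lambda_x\triangle\Lambda_y|/\ell$. The expected number of nodes lost in this way is therefore at most

$$\min\{\ell,\,Z/\ell\}\le\sqrt Z .$$

Averaging over $\theta$, the expected number of separated pairs in $B$ is $O(D_x+k_x\sqrt{D_x})$.

Only blocks with $|B|\ge2$ contain pairs. For these blocks $k_x^2\le9\binom{|B|}2$, and $\sum_B\binom{|B|}2\le t_u+\mathrm{cost}(P_u)$. Cauchy–Schwarz now gives

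$$\mathbb E\,\mathrm{cut}(\mathcal C_u)=O\Big(\mathrm{cost}(P_u)+\sqrt{\mathrm{cost}(P_u)\,\big(t_u+\mathrm{cost}(P_u)\big)}\Big).$$

Adding the bound of Lemma 5.8 completes the proof. □

## 6 LOWER BOUNDS

We use standard expanders [19]. There are absolute constants $\Delta\ge1$ and $h\in(0,1]$ with the following property. For every size, one can construct in polynomial time a graph of maximum degree at most $\Delta$ in which each set $X$ of at most half the nodes has at least $h|X|$ outgoing edges.

### 6.1 The square root is necessary

**Theorem 6.1.** *Let $\varphi:[0,1]\to[0,\infty)$ be nondecreasing. Suppose every graph has a random link clustering with $\mathbb E\,\mathrm{cost}(\mathcal C_u)\le\varphi(\varepsilon_u)t_u$ for all nodes with $t_u>0$. Then $\varphi(\varepsilon)=\Omega(\sqrt\varepsilon)$.*

*Proof.* Take an expander $H$ on $N$ nodes and a clique $Q$ on $s\le N$ nodes, and add all edges between them. A node $v\in H$ has $t_v=\Theta(s^2)$. Keeping its ego-net in one block costs $O(1)$, so $\varepsilon_v=O(s^{-2})$. A node $w\in Q$ has $t_w=O(Ns)$.

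Call $v\in H$ *whole* if all its edges lie in one community. A node that is not whole pays at least $s-1$, because it either splits $Q$ or separates a neighbor from $Q$.

Let $c=h/(4\Delta)$, and suppose that at most $cN$ nodes of $H$ are not whole. Then the whole nodes have a connected component in $H$ of size greater than $N/2$. Otherwise, expansion would give $h(1-c)N\le\Delta cN$, which is false. All edges incident to this component lie in one community, so every node of $Q$ pays $\Omega(N^2)$.

A node of $Q$ has expected cost at most $\varphi(1)\cdot O(Ns)$. For large $N$, the preceding event therefore has probability below $1/2$. Some node of $H$ is then not whole with probability at least $c/2$, and has expected cost $\Omega(s)$. Hence $\varphi(O(s^{-2}))=\Omega(1/s)$ for all large $s$. Monotonicity gives the theorem. □

### 6.2 The dependence on the penalty is necessary

By Khot et al. [22], the Unique Games Conjecture implies the following. For all $\epsilon,\delta>0$ there is a $q$ such that, given a system of equations $X_u-X_v=b\pmod q$, it is NP-hard to distinguish value at least $1-\epsilon$ from value less than $\delta$. Here $u\ne v$, equations may repeat, and the *value* is the largest fraction of equations that can be satisfied simultaneously.

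**Theorem 6.2.** *There is an absolute constant $c_0\in(0,1)$ such that, for every fixed $\gamma\in(0,c_0)$:*

1. *some graph has $\mathrm{OPT}_\gamma\ge(c_0/\gamma)\,\mathrm{LOC}_\gamma>0$;*
2. *assuming the Unique Games Conjecture, it is NP-hard to approximate $\mathrm{OPT}_\gamma$ within $c_0/\gamma$.*

Given a system of $k$ equations, we first build a graph $\Gamma$. It has a node $(u,e,i)$ for each equation $e$, each variable $u$ of $e$, and each $i\in\mathbb Z_q$. There are $N=2kq$ nodes.

- For fixed $(u,i)$, place an expander on the *cloud* $\{(u,e,i)\}_e$.
- For each equation $e:X_u-X_v=b$ and each $i$, add an *equation edge* from $(u,e,i)$ to $(v,e,i-b)$.

The maximum degree is at most $D=\Delta+1$. For fixed $(u,e)$, the *fiber* $\{(u,e,i)\}_i$ is an independent set.

To obtain $G$, replace each node $x$ of $\Gamma$ by two adjacent nodes $x',x''$. Replace each edge of $\Gamma$ by all four edges between the corresponding pairs. For each fiber, add a *hub* adjacent to both copies of every node in the fiber.

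Each non-hub is the center of at most $K=\binom{2D+2}2$ wedges. The ego-net of a hub is a matching. Using one block at each non-hub and the matched pairs at each hub, we get

$$\mathrm{LOC}_\gamma\le2K\gamma N.\tag{4}$$

**Lemma 6.3.** *If the system has value at least $1-\gamma$, then $\mathrm{OPT}_\gamma\le4K\gamma N$.*

*Proof.* Let $a$ be such an assignment, and color $(u,e,i)$ and its copies by $i-a_u$. Give each edge of $G$ the color of a non-hub endpoint, and let the color classes be the communities.

The nodes of a fiber have distinct colors, so hubs pay nothing. A non-hub from a satisfied equation sees a single community and pays at most $\gamma K$. There are at most $2\gamma N$ other non-hubs, and each pays at most $K$. □

**Lemma 6.4.** *Let $c=1/(4(D+6D/h+4))$. If $\mathrm{OPT}_\gamma\le cN$, then the system has value at least $\gamma^2/64$.*

*Proof.* Color each node $x$ of $\Gamma$ by the community of $x'x''$. Call $x$ *detached* if the edge from $x'$ to its hub lies in another community.

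A detached node gives a separated closed wedge at $x'$. A bichromatic edge $xy$ of $\Gamma$ also gives one, since $x'y'$ cannot share a community with both $x'x''$ and $y'y''$. All these wedges are distinct. Two non-detached nodes of one fiber with the same color give an open wedge that is kept together at the hub.

Give each detached node a fresh color. Now $\Gamma$ has at most $DcN$ bichromatic edges, and its fibers contain at most $cN/\gamma$ monochromatic pairs.

Let the *main color* of a cloud be a most frequent color in it, and call its other nodes *deviant*. Every other color occupies at most half the cloud. By expansion, there are at most $2DcN/h$ deviant nodes.

For each variable $u$, group the values $i$ by the main color of the cloud $(u,i)$. Call a group $T$ *large* if $|T|>4/\gamma$. In each fiber of $u$, either at least half the nodes from a large group $T$ are deviant, or these nodes contain at least

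$$|T|^2/16\ge|T|/(4\gamma)$$

monochromatic pairs. Hence at most $4DcN/h+4cN$ nodes of $\Gamma$ belong to large groups.

Call an equation edge *good* if it is monochromatic and neither end is deviant or in a large group. The $N/2$ equation edges form a matching. At most $(D+6D/h+4)cN=N/4$ of them are not good, so at least $kq/2$ are good.

Order the colors at random. Each variable takes the first main color among its $q$ clouds, and then a uniformly random value from that color's group. The color of a good edge comes first at both variables with probability at least $1/(2q)$. Given this, its two values are selected with probability at least $(\gamma/4)^2$, and they satisfy the equation.

Different edges of one equation give disjoint events. The expected number of satisfied equations is therefore at least $k\gamma^2/64$. □

*Proof of Theorem 6.2.* Put $c_0=c/(4K)$. For the first claim, take two variables and all $q$ equations $X_u-X_v=b$, with $q>64/\gamma^2$. The value is $1/q$, so $\mathrm{OPT}_\gamma>cN$ by Lemma 6.4. The ratio follows from (4), and Theorem 5.1 shows that $\mathrm{LOC}_\gamma>0$.

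For the second claim, take $\epsilon=\gamma$ and $\delta=\gamma^2/64$, and apply Lemmas 6.3 and 6.4. □

## 7 DYNAMIC GRAPHS

In this section $\gamma=1$. The graph starts empty on $n$ nodes and never has more than $m$ edges, where $m$ is known. An update inserts or deletes an edge. A query asks for the name of the community of an edge. The updates are *oblivious*, meaning that they do not depend on the algorithm's random choices.

**Theorem 7.1.** *After $\tilde O(n)$ initialization, one can maintain a link clustering of expected cost at most $45\,\mathrm{OPT}$ at each time, with $O(\sqrt m\log n)$ amortized time per update or query. Assuming the OMv conjecture, no algorithm with a finite expected approximation ratio takes $O(m^{1/2-\epsilon})$ amortized time per operation, for any $\epsilon>0$.*

The algorithm avoids storing local partitions. Fix a random order of the nodes, and let $\beta(e)$ be the set of the first two nodes of $S(e)$. Call $e$ *confirmed* if $g=\beta(e)$ is an edge and $\beta(g)=g$. A confirmed edge joins the community named $\beta(e)$. Every other edge is a singleton, named by itself.

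Write $J(e,f)=J(S(e),S(f))$, and let $\Phi$ be the sum of $J(e,f)$ over all closed wedges.

**Lemma 7.2.** $\Phi\le3\,\mathrm{LOC}$.

*Proof.* Fix an optimal partition of the ego-net of $u$. A wrong edge $vw$ contributes at most 1, which we charge to itself.

For any other edge $vw$, the two ends share a block. Each $p\in S(uv)\triangle S(uw)$ then makes one of $\{p,v\}$ and $\{p,w\}$ wrong. Charge $1/|S(uv)\cup S(uw)|$ to that pair. A wrong pair $\{p,v\}$ receives at most 1 from the edges at $v$, since there are fewer than $|S(uv)|$ of them. Likewise, it receives at most 1 from the edges at $p$. □

**Lemma 7.3.** *The expected cost of the clustering is at most $15\Phi$.*

*Proof.* A union bound over the first two elements of a random order gives

$$1-\frac{i(i-1)}{j(j-1)}\le2\Big(1-\frac ij\Big)\qquad(2\le i\le j).\tag{5}$$

Hence closed wedges $\{e,f\}$ with $\beta(e)\ne\beta(f)$ cost at most $2\Phi$ in expectation.

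*Open wedges.* Let $g=pq$ and $s=|S(g)|$. We have $\beta(g)=g$ with probability $1/\binom s2$. In that case the community named $g$ lies inside $S(g)$. It contains at most $(s-2)\mu$ open wedges, where $\mu$ counts the non-adjacent pairs in $S(g)$.

For $b\in S(g)\setminus g$, the non-neighbors of $b$ in $S(g)$ form the set $S(g)\setminus S(pb)$, which also equals $S(g)\setminus S(qb)$. By (1), $4\mu\le s\sum_fJ(g,f)$, where $f$ ranges over the edges forming a closed wedge with $g$. The expected cost for $g$ is at most $2\mu/s\le\frac12\sum_fJ(g,f)$. These bounds sum to $\Phi$.

*Unconfirmed edges.* An edge $e$ lies in fewer than $2|S(e)|$ closed wedges. It remains to show that the expected sum of $|S(e)|$ over unconfirmed edges is at most $6\Phi$.

For each $e$, fix an endpoint $a(e)$ minimizing $\sum_{p\in S(e)\setminus e}J(e,a(e)p)$. These minima sum to at most $\Phi$. Let $p,q$ be the first two nodes of $S(e)$, in that order. Put $f=e$ if $p\in e$, and $f=a(e)p$ otherwise.

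First suppose $\beta(f)\ne\beta(e)$. Fix $e$ and $p\in S(e)\setminus e$, and let $i=|S(e)\cap S(f)|$ and $j=|S(e)\cup S(f)|$. The probability that $p$ is first in $S(e)$ and $\beta(f)\neq\beta(e)$ is at most

$$\frac1{|S(e)|}-\frac{i-1}{j(j-1)}.$$

After multiplication by $|S(e)|\ge i$, this is at most $2J(e,f)$ by (5). This case contributes at most $2\Phi$.

Now suppose $\beta(f)=\beta(e)$ and $e$ is unconfirmed. Then $g=pq$ is an edge with $\beta(g)\ne g$. In particular $g\ne f$, so $(f,g)$ is an ordered closed wedge at $p$.

Fix this wedge, with $f=ap$. There are $|S(f)|-1$ candidates for $e$, namely $ab$ with $b\in S(f)\setminus\{a\}$. For each candidate let $A=S(e)\cup S(f)$, $i=|A|$ and $j=|A\cup S(g)|$. The nodes $p,q$ must be the first two of $A$ but not of $A\cup S(g)$. By (5), this has probability

$$\frac1{i(i-1)}-\frac1{j(j-1)}\le\frac{2(1-i/j)}{i(i-1)}\le\frac{2J(f,g)}{i(i-1)}.$$

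Multiplying by $|S(e)|\le i$ and summing over the candidates gives at most $2J(f,g)$. All ordered wedges together contribute at most $4\Phi$.

The total cost is at most $2\Phi+\Phi+2(2\Phi+4\Phi)=15\Phi$. □

*Proof of Theorem 7.1.* The ratio follows from the two lemmas. For the data structure, divide the updates into phases of length $m$. A node becomes *heavy* when its degree exceeds $\sqrt m$ and stays heavy until the phase ends. At most $2m$ edges appear in a phase, so there are at most $4\sqrt m$ heavy nodes.

For each pair of heavy nodes, keep their common neighbors in a search tree sorted by the random order. An update changes $O(\sqrt m)$ trees. Building trees at the start of a phase and for newly heavy nodes takes $O(m^{3/2}\log n)$ time per phase. To compute $\beta(e)$, use the tree if both ends are heavy, and otherwise scan the neighbors of a light end. A query needs at most two such computations.

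For the lower bound we use the following consequence of the OMv conjecture [18]. Given an $s\times s$ Boolean matrix $M$, no bounded-error algorithm with polynomial preprocessing can answer $s$ online questions of the form "does $M[U,W]$ contain a 1?" in total time $O(s^{3-\epsilon})$.

Build the bipartite graph of $M$ and add a node $z$. For a question $(U,W)$, try each pair of rates from $\{1,2^{-1},\dots,2^{-\lceil\log_2s\rceil}\}$ a total of $O(\log s)$ times. In each trial, sample $U$ and $W$ at these rates, join $z$ to the sampled nodes, query the edges at $z$, and delete them.

If the submatrix contains a 1, then with high probability some trial selects exactly one nonzero row and exactly one 1 in that row. The graph then has exactly one triangle, so $\mathrm{OPT}=0$ and the clustering must have cost zero. The only two edges at $z$ that share a community identify the entry, which we verify in $M$.

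The reduction uses $\tilde O(s^2)$ operations with $m=O(s^2)$. Time $O(m^{1/2-\epsilon})$ per operation would therefore contradict the conjecture. □

## 8 CONCLUSIONS AND FUTURE WORK

For the disagreement objective, the ego-nets of a graph determine the cost of its best link clustering up to a factor of 5. Local solutions can also be combined so that each node's guarantee depends only on its own ego-net. The square-root loss for individual nodes and the $1/\gamma$ loss for small penalties are both unavoidable.

We do not know the best constant in Theorem 5.1, and we have not evaluated the rules experimentally. Our objective measures triangles, so it does not detect communities that contain few of them. The hard instances in Theorem 6.2 have nodes in very many communities, and it would be interesting to determine the best approximation ratio when that number is bounded. Dynamic algorithms against adaptive updates also remain open.
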